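# Convergent Guessing Does Not Imply Occam's Razor for Any Fixed Ordering of Binary Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** One can generalize from noise-free examples by drawing a random hypothesis that fits them, or by taking the simplest hypothesis that fits them. Wolpert showed that if the first procedure converges then so does the second, provided that "simplest" is redefined for each learning set and each question. This paper asks whether some ordering of hypotheses, fixed in advance, can always serve instead. It cannot. We give one prior and one binary learning problem on which a random consistent hypothesis has expected error at most $5/(n+1)$ after $n$ examples. Yet for every $n$ and every ordering of binary classifiers, the first consistent classifier has worst-case expected error at least $1/4$. The same holds for any rule that selects among a bounded number of the first consistent classifiers. For each ordering there is also a single target and input distribution on which the random hypothesis converges at rate $1/n$, while the razor misses any prescribed rate. The targets are defined on unknown regions of the input space, so they form a partial concept class. The ordered classifiers are arbitrary, except that they must answer 0 or 1 on every input.

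## Introduction

Two recipes for generalizing from examples have been in use for a long time. The first puts a probability distribution on hypotheses, discards those that contradict the examples, and guesses with a random survivor. This is posterior sampling, or the Gibbs algorithm [12]. When its error tends to zero, Wolpert [19] speaks of *convergent guessing*. The second recipe lists the hypotheses from simple to complicated and guesses with the first survivor. This is *Occam's razor*.

The thesis of [19] is that the success of the first recipe accounts for the success of the second. It is proven there for "uniform" simplicity measures. These depend on the examples and on the question being asked, and minimizing one amounts to taking a majority vote of the survivors. Program length and network size are not of this kind, since they are attached to a hypothesis before any data arrive. Section 2.3 of [19] argues informally that such conventional measures succeed by approximating a uniform one.

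That leaves a basic question. If random guessing converges on some problem, must there be *any* conventional simplicity measure whose razor converges on it? We give the razor every advantage. Its designer knows the problem, the prior and the number of examples. It may use any set of binary classifiers, in any order, and nothing need be computable.

We show that the answer is no. The prior is a sequence of fair coins, and on our problem it has the optimal order of error, $1/n$. Every fixed ordering has worst-case error at least $1/4$ at every sample size.

Most earlier results point the other way. Short consistent hypotheses generalize [4], and learnability implies various kinds of compression [6, 9]. Those converses supply an algorithm, however, and do not supply an ordering. For a learnable class of binary functions defined on the whole input space, any ordering of the class succeeds [5]. In sequence prediction, minimum description length can be exponentially worse than the Bayes mixture with the *same* prior [16], a comparison that does not let the razor choose its own code.

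The closest negative results are as follows. Alon, Hanneke, Holzman and Moran [1] give a learnable partial concept class such that, for every class of classifiers, *some* rule for choosing a consistent classifier fails. With infinitely many outputs, every rule that chooses from the target class itself can fail [8]. Hou [14], answering a question of Asilis et al. (see [3]), shows that this persists when the ordering of that class varies with the question. Here there are two outputs, the classifiers are unrestricted, and the razor fails on a problem that a single prior solves.

Section 1 gives the definitions. Section 2 describes a way of building inputs from trees, on which any generalizer can be made to behave homogeneously. The proof of homogeneity is in appendix A.

Section 3 proves the main theorem. With the help of appendix B, it then extends the theorem to a single target function.

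Section 4 treats penalized and randomized razors. It also shows that parsimony in a different sense, that of retaining few examples, does hold on our problem. It ends by listing what the results do not cover.

## 1. Convergent guessing and conventional razors

This section introduces the architecture on which guessing converges, and then the razors that are to compete with it. We follow the vocabulary of [19].

### 1.1 Learning sets and parent functions

Let $X$ be a countable set of inputs. A *learning set* is a finite set of pairs $(x,y)\in X\times\{0,1\}$ with distinct inputs. A *parent function* is a map $f:V\to\{0,1\}$, where $V\subseteq X$ is its *region*. We identify $f$ with its set of pairs. The generalizer is not told the region. A family of parent functions is a partial concept class in the sense of [1].

Let $D$ be a probability distribution on $V$. Draw $n$ inputs independently from $D$ and attach their outputs under $f$, obtaining a learning set $\theta$. Draw a *question* $q$ independently from $D$. The *error* of a generalizer at size $n$ is the probability that its guess for $q$, given $\theta$, differs from $f(q)$.

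### 1.2 The coin architecture

Let $\Omega=\{0,1\}^{\mathbb N}$, with the fair coin measure $P$. An *event* will always mean a subset of $\Omega$ that depends on finitely many coins.

From now on $X$ is the set of events. The hypotheses, called *defining sets* in [19], are the points $\phi\in\Omega$. The output of $\phi$ on the input $x$ is 1 if $\phi\in x$, and 0 otherwise. In other words, an input is a Boolean formula and a hypothesis is a truth assignment.

Write $[\theta]$ for the set of $\phi$ that reproduce $\theta$, and put $p(\theta)=P([\theta])$. *Random guessing* draws $\phi$ from $P$ conditioned on $[\theta]$ and reports its output on $q$. Its error is denoted $E_{\text{guessing}}$.

### 1.3 Convergent guessing

For a learning set $\sigma$ with $p(\sigma)>0$, put

$$C(\sigma)=\sum_{e\in\sigma}\left(1-\frac{p(\sigma)}{p(\sigma-e)}\right).$$

The term for $e$ is the probability that random guessing gets $e$ wrong when taught the rest of $\sigma$. Thus $C(\sigma)$ is the expected number of mistakes in leave-one-out cross-validation.

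Call $f$ *$b$-convergent* if every finite $\sigma\subseteq f$ has $p(\sigma)>0$ and $C(\sigma)\le b$. Our learning problem is the family of all 5-convergent parent functions.

**(1.1)** If $f$ is $b$-convergent, then $E_{\text{guessing}}\le b/(n+1)$ for every $n$ and every distribution on its region.

**Proof.** We use the symmetry argument of [13]. Make $n+1$ draws, let $\sigma$ be the resulting learning set, and choose one draw uniformly to be the question. If its input was drawn more than once, the guess is right. The other choices contribute at most $C(\sigma)$ in total. ∎

The majority vote can be wrong only when random guessing is wrong with probability at least $1/2$. So the razor of a uniform simplicity measure has error at most $2b/(n+1)$, in agreement with [19].

### 1.4 Conventional razors

Let $\Psi$ be any linearly ordered set, each of whose elements defines a function $X\to\{0,1\}$. Earlier elements are regarded as simpler. There need be no relation between $\Psi$ and $\Omega$.

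A *razor of width $K$* is a rule that assigns to every learning set $\theta$ an element $\psi(\theta)\in\Psi$ such that

- $\psi(\theta)$ reproduces $\theta$, and
- fewer than $K$ elements that reproduce $\theta$ come before $\psi(\theta)$.

Its guess for $q$ is the output of $\psi(\theta)$ on $q$.

Width 1 is the usual razor, with ties in simplicity broken by a fixed order. Greater width allows any choice among the $K$ simplest consistent hypotheses, and this choice may depend on the data. If $\Psi$ cannot reproduce every learning set, lookup tables can be appended to it.

Some limit on ties is essential. Without one we could declare all functions equally simple, and every consistent generalizer would count as a razor.

## 2. Inputs built from trees

In this section finite trees are encoded as matrices, and the rows of those matrices become inputs. The encoding allows Ramsey theory to remove all dependence of a generalizer on anything but the tree. Ramsey arguments have been used to homogenize learners before, for example in [2, 15].

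### 2.1 Letters and words

Fix an integer $Q$. A *letter* is an event depending only on the first $Q$ coins. The letters form a finite set $A$. Give $A$ a linear order in which $\emptyset$ comes first.

Call a family of letters $(u_x)$ *nearly constant* if

$$u_x=\kappa\,\triangle\, d_x$$

for some letter $\kappa$ and pairwise disjoint letters $d_x$. Here $\triangle$ is symmetric difference. We call $\kappa$ the kernel and the $d_x$ the deviations. A subfamily of a nearly constant family is nearly constant. Under any one assignment of the coins, the members of such a family all have the same truth value, with at most one exception.

Given $N$ and $0<\delta\le 1/2$, partition $\Omega$ into nonempty events $Z_1,\dots,Z_N$ that depend only on coins after the $Q$th and satisfy $P(Z_{j+1})\le\delta P(Z_j)$. To a word $w\in A^N$ associate the input

$$\iota(w)=\bigcup_{j=1}^N (Z_j\cap w_j).$$

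The map $\iota$ is injective. On these inputs, a random hypothesis picks a position $j$ with probability $P(Z_j)$. It independently assigns the first $Q$ coins, and reports the truth value of the $j$th letter.

### 2.2 Plans and ladders

A *plan* consists of the following data.

1. A linearly ordered set of $k\ge1$ *rows*, pictured from left to right.
2. Partitions $\Pi_0,\dots,\Pi_{k-1}$ of the rows into intervals, called blocks. The partition $\Pi_0$ has a single block $I_0$. For $s\ge1$, $\Pi_s$ arises from $\Pi_{s-1}$ by cutting one block $I_s$ into two parts. We call $s$ the *level* of this cut.
3. For each $s\ge1$, a letter $v_s(x)$ for each row $x\notin I_s$. These letters must be nearly constant on each block of $\Pi_s$ outside $I_s$.

A nonempty set $S$ of rows of a plan $B$ carries an *induced plan* $B|S$. To form it, retain level 0 and those levels at which both parts of the cut meet $S$. Then restrict their partitions and letters to $S$. Two plans are identified if the order-preserving bijection between their rows matches all the data.

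The plans that matter most are *ladders*. A ladder is specified by a sequence $(a_1,u_1),\dots,(a_k,u_k)$ of *sides* $a_t\in\{L,R\}$ and letters $u_t$. It has rows $x_1,\dots,x_k$. The row $x_t$ lies to the left of all rows of larger index if $a_t=L$, and to their right if $a_t=R$. Level $s$ cuts $x_s$ off from $I_s=\{x_s,\dots,x_k\}$, and $v_s(x_t)=u_t$ for $t<s$.

The plan induced on a subset of the rows of a ladder is the ladder of the corresponding subsequence. The last letter $u_k$ plays no part in the plan.

### 2.3 The matrix of a plan

A *column* assigns a letter to each row. A *description* for a partition consists of a kernel for each block and a deviation for each row, with the deviations pairwise disjoint within each block. It determines a column that is nearly constant on each block. Order descriptions lexicographically, reading the kernels from left to right and then the deviations from left to right.

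Each level $s$ of a plan gives two lists of columns.

- The list $G_s$ contains the columns of all descriptions for $\Pi_s$, in order.
- The list $F_s$ uses only the descriptions for the partition that $\Pi_s$ induces on $I_s$, and only those in which every kernel and deviation is $\emptyset$ or $\Omega$. Their columns are listed in order. Each is completed by putting $v_s(x)$ in every row $x\notin I_s$.

Repetitions are allowed in both lists. The *matrix* of the plan is the concatenation

$$F_0,\ G_0,\ F_1,\ G_1,\ \dots,\ F_{k-1},\ G_{k-1}.$$

Every column of $F_s$ and $G_s$ is nearly constant on each block of $\Pi_s$. The final list contains every possible column. Hence the rows of the matrix are distinct, and each contains the letter $\Omega$.

An *expansion* of a matrix is obtained by inserting constant columns anywhere, and inserting copies of columns anywhere after their originals. Appendix A proves the following.

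**(2.1)** Fix $Q$, $\delta$, positive integers $k_0$ and $k_1$, and a deterministic generalizer. There is an $N$, and an expansion with $N$ columns of the matrix of each plan with at most $k_1$ rows, with the following property. Regard the rows of these expansions as inputs by means of $\iota$. Take a set $S$ of at most $k_0$ rows of such a plan $B$. Make one of them the question, and give the others any outputs. Then the generalizer's guess depends only on $B|S$, on the position of the question in $S$, and on those outputs.

## 3. Why convergent guessing does not imply Occam's razor

Given a razor, we construct a parent function from a long ladder. We show first that random guessing converges on it, and then that the razor fails on it.

### 3.1 The idea of the proof

Start with the empty event and enlarge it in small steps until it is almost certain. The probability of the event changes gradually. A classifier that answers 0 at the start and 1 at the end must change its answer at some particular step.

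After homogenization, that step can be taken in many mutually exclusive ways, and the classifier changes its answer on all of them. It therefore separates many inputs with output 1 from many inputs with output 0, at positions where a truth assignment can single out at most one input. Such accidental fits do not mislead random guessing. They do constrain a razor, because the hypothesis chosen for one learning set then competes for many others. We will arrange $K+1$ learning sets whose chosen hypotheses are distinct and all fit one another's data, which no razor of width $K$ permits.

### 3.2 Preliminaries

Fix integers $n_0,K\ge1$, a number $0<\varepsilon\le1$, and a razor of width $K$. Let $M$ be the least multiple of 4 with $M\ge(n_0+1)^2/\varepsilon$. Put $r=n_0$, and choose $J$ so that

$$(1-2^{-r})^J\le\frac1{4M}.$$

For an increasing list $w$ of $r$ coin indices, let $T(w)$ be the event that the first of these coins is 1 and the others are 0.

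**(3.1)** An increasing list of $2r-1$ indices has $r$ windows of $r$ consecutive entries. Their events $T(w)$ are pairwise disjoint.

Indeed, a later window requires its first coin to be 1, while an earlier window requires that same coin to be 0. Overlapping windows of this kind are the basis of the shift graphs of Erdős and Hajnal [10].

A *segment* is an increasing list $\beta$ of $rJ$ indices. Divide it into consecutive lists $w_1,\dots,w_J$ of length $r$, and put

$$U_c(\beta)=T(w_1)\cup\dots\cup T(w_c),\qquad 0\le c\le J.$$

Then $U_0(\beta)=\emptyset$ and $P(U_J(\beta))\ge1-1/(4M)$.

For a value of $Q$ to be fixed in a moment, apply (2.1) to the razor with

$$\delta=\frac{2^{-Q}}{8M},\qquad k_0=n_0+1,\qquad k_1=(K+1)M.$$

Next color the subsets of $\{1,\dots,Q\}$ of size $(n_0+1)rJ$. Divide such a subset into consecutive segments $\beta_1,\dots,\beta_{n_0+1}$. Its color is the table of the razor's guesses on all ladders

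$$(a_1,U_{c_1}(\beta_1)),\ \dots,\ (a_k,U_{c_k}(\beta_k)),\qquad k\le n_0+1, \tag{3.2}$$

for all sides $a_i$, all counts $c_i$, all choices of the question, and all outputs on the other rows.

The number of possible tables does not depend on $Q$. Ramsey's theorem [18] says that, for a given subset size and number of colors, every sufficiently large set contains a set of prescribed size whose subsets all have the same color. Fix $Q$ large enough to guarantee such a set of size $(M+n_0+1)rJ$, and let $H$ consist of its first $MrJ$ elements. The remaining elements can be used to complete any shorter list of segments to $n_0+1$ segments. We obtain:

**(3.3)** If the segments lie in $H$, each wholly before the next, then the razor's guess on the ladder (3.2) does not depend on the choice of segments.

Now divide $H$ into consecutive segments $\beta_1,\dots,\beta_M$. Let $(a_t,y_t)$, for $t=1,\dots,M$, cycle through the four pairs $(L,0),(L,1),(R,0),(R,1)$. Form the ladder with sides $a_t$ and letters

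$$u_t=U_{Jy_t}(\beta_t).$$

Thus $u_t$ is empty when $y_t=0$ and almost certain when $y_t=1$. Let $V=\{x_1,\dots,x_M\}$ be the inputs that (2.1) assigns to its rows. Our parent function is $f(x_t)=y_t$.

### 3.3 Random guessing converges

The last list of the matrix contains the column with $\Omega$ in the rows of output 1 and $\emptyset$ in the others. Hence $p(\sigma)>0$ for all $\sigma\subseteq f$.

We show that $C(\sigma)\le 9/2$. This is trivial if $|\sigma|\le4$, so assume $|\sigma|\ge5$. Fix $(x,y)\in\sigma$, and let $\theta$ be the rest of $\sigma$.

Say that a column *fits* if some assignment of the first $Q$ coins gives it the outputs of $\theta$. Let $j$ be the first position of the expanded matrix whose column fits. This position contributes at least $2^{-Q}P(Z_j)$ to $p(\theta)$. All later positions together contribute at most $2\delta P(Z_j)$. So random guessing uses position $j$ except with probability at most $1/(4M)$.

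Let $s\ge0$ be the least level such that the outputs of $\theta$ on the rows $x_t$ with $t>s$ are all equal, with at most one exception. Any three outputs have this property, so $\theta$ has at least three rows beyond $s$. Let $c$ be their majority output. If $s\ge1$, minimality shows that $x_s$ occurs in $\theta$, so $x\ne x_s$.

No column belonging to a level $s'<s$ fits, because it is nearly constant on the block $\{x_t:t>s'\}$.

On the other hand, $F_s$ contains a column that agrees with $\theta$ on $I_s$. Every such column fits, because its entries outside $I_s$ are the letters $u_t$. These depend on disjoint sets of coins, and each takes the truth value $y_t$ with positive probability.

The column at position $j$ is therefore either an inserted constant column or the first fitting column of $F_s$. There are three cases.

*The column is an inserted constant column.* Then all the outputs of $\theta$ equal $c$, and the guess is $c$.

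*The column is from $F_s$, and $x=x_t$ with $t<s$.* The entry of $x$ is $u_t$. No other entry of the column depends on the coins of $\beta_t$, so conditioning on $\theta$ does not affect them. The guess is wrong with probability at most $1/(4M)$.

*The column is from $F_s$, and $x=x_t$ with $t>s$.* At least two rows of $\theta$ in the block of $x$ have output $c$, and at most one row of the block deviates. So the kernel of that block has truth value $c$. The deviation of $x$ is empty, since otherwise erasing it would give an earlier fitting description. The guess is $c$.

Suppose the guess is wrong in the first or third case. Then $y\ne c$, and at most one row of $\theta$ with index larger than that of $x$ has output $y$. So $x$ is one of the last two rows of $\sigma$ with output $y$. At most four rows of $\sigma$ are of this kind. Summing over $\sigma$ gives

$$C(\sigma)\le 4+M\left(\frac1{4M}+\frac1{4M}\right)=\frac92. \tag{3.4}$$

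In particular, $f$ is 5-convergent.

### 3.4 The razor cannot be right on both sides

Fix $t\le k\le n_0+1$, and fix a pair $(a_i,y_i)$ for each $i\le k$ other than $t$. Consider ladders (3.2) in which each row $i\neq t$ has side $a_i$, count $Jy_i$ and output $y_i$. Let $g_a(c)$ be the razor's guess for row $t$ when that row has side $a$ and count $c$. By (3.3) this is well defined.

**(3.5)** There is a pair $(a,y)\in\{L,R\}\times\{0,1\}$ with $g_a(Jy)\ne y$.

**Proof.** If $t=k$, the letter of row $t$ does not occur in the plan. Then $g_a(0)=g_a(J)$, and we are done. So let $t<k$, and suppose that $g_a(Jy)=y$ for all four pairs.

Since $g_R(0)=0$ and $g_R(J)=1$, there is a $c<J$ with

$$g_R(c)=0,\qquad g_R(c+1)=1.$$

Choose segments $\beta_i\subset H$ for $i\ne t$ in increasing order, leaving a stretch of $rJ+r-1$ elements of $H$ in the place of segment $t$. There is room because $M\ge n_0+2$. Put $u_i=U_{Jy_i}(\beta_i)$.

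For $1\le j\le r$, define a segment $\gamma_j$ within the stretch. It consists of the first $rc$ elements, followed by the $r(J-c)$ consecutive elements that begin at position $rc+j$.

All the letters $U_c(\gamma_j)$ equal one letter $\kappa$. Moreover $U_{c+1}(\gamma_j)=\kappa\cup T_j$, where $T_1,\dots,T_r$ are pairwise disjoint by (3.1). For $t<i\le k$, put

$$\ell_i^L=U_{Jy_i}(\gamma_1),\qquad \ell_i^R=U_{c+y_i}(\gamma_{i-t}).$$

These letters have two properties. First, the family $(\ell_i^R)_i$ is nearly constant, with kernel $\kappa$. Second, for either side $a$, if row $t$ has side $a$ and letter $\ell_i^a$ then the razor guesses $y_i$.

We now build a plan with the following rows:

- outer rows $x_1,\dots,x_{t-1}$;
- rows $q_0,\dots,q_K$;
- groups $X_0,\dots,X_K$, where $X_j=\{x_{j,i}:t<i\le k\}$.

There are at most $(K+1)k\le k_1$ rows. The cuts are made in the following order, which also determines the left-to-right order of the rows.

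1. Cut off $x_1,\dots,x_{t-1}$ in turn, on the sides $a_1,\dots,a_{t-1}$.
2. Cut off $q_0,\dots,q_K$ in turn, on the left.
3. Cut off the groups $X_0,\dots,X_{K-1}$ in turn, on the left.
4. For $j=0,\dots,K$ in turn, dismantle $X_j$ by cutting off $x_{j,t+1},\dots,x_{j,k-1}$ on the sides $a_{t+1},\dots,a_{k-1}$.

An outer row $x_i$ has the letter $u_i$ at every level after its own. At the levels that dismantle $X_j$, the other rows outside the block being cut have these letters:

| Row | Letter |
|---|---|
| $x_{j,i}$, already cut off | $u_i$ |
| $x_{j',i}$ with $j'<j$ | $\ell_i^L$ |
| $x_{j',i}$ with $j'>j$ | $\ell_i^R$ |
| $q_j$ | $U_J(\gamma_1)$ |
| $q_{j'}$ with $j'\ne j$ | $U_0(\gamma_1)=\emptyset$ |

All letters not yet specified are $\emptyset$. This is a legal plan. Before step 4, every block outside the cut is a single row or has only empty letters. While $X_j$ is being dismantled, the only blocks outside the cut that can have more than one row are the groups $X_{j'}$ with $j'>j$, and their letters are nearly constant.

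Let $\theta_j$ be the learning set consisting of the outer rows and $X_j$, with outputs $y_i$. Let $\psi_j=\psi(\theta_j)$. If we add to the rows of $\theta_j$ any one other row, the induced plan is a ladder of the kind that defines $g$, with the added row in place $t$. Its letter is given by the table. Its side is $R$ if it belongs to a later group, and $L$ otherwise.

Applying this to the rows $x_{j',i}$ shows that $\psi_j$ gives them the outputs $y_i$. So every $\psi_j$ reproduces every $\theta_{j'}$.

Applying it to the rows $q_{j'}$ shows that $\psi_j$ has output 1 on $q_j$ and output 0 on the other $q_{j'}$. So $\psi_0,\dots,\psi_K$ are distinct.

Let $\psi_j$ be the last of them in the order of $\Psi$. It is preceded by $K$ elements that reproduce $\theta_j$. This contradicts the definition of width $K$. ∎

### 3.5 Counting the errors

Return to the parent function $f$. Let $D$ be uniform on $V$, and let $0\le n\le n_0$. Divide the indices $1,\dots,M$ into consecutive groups of four. The $n$ examples and the question fall in different groups with probability at least

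$$1-\binom{n+1}{2}\frac4M\ \ge\ 1-2\varepsilon.$$

Condition on any particular choice of distinct groups for the draws. The pairs $(a,y)$ of the drawn rows are then independent and uniform. The drawn rows induce a ladder to which (3.3) applies.

Condition also on the pairs of the $n$ examples. By (3.5), at least one of the four possible pairs for the question makes the razor guess wrongly. Its error is therefore at least $(1-2\varepsilon)/4$. Together with (1.1) and (3.4), this proves our main result.

**Theorem 1.** *Let $n_0,K\ge1$ and $0<\varepsilon\le1$, and let $M$ be the least multiple of 4 that is at least $(n_0+1)^2/\varepsilon$. For every razor of width $K$, over any ordered set of functions $X\to\{0,1\}$, there is a 5-convergent parent function whose region $V$ consists of $M$ nonempty events and which has both of the following properties.*

1. *Random guessing in the coin architecture has error at most $5/(n+1)$, for every $n$ and every distribution on $V$.*
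2. *Under the uniform distribution on $V$, the razor has error at least $1/4-\varepsilon$ for every $n\le n_0$.*

Since the razor is arbitrary, it does not help to let its ordering or its width depend on the number of examples.

The theorem also holds under the conventions of [19]. Errors there are averaged over $n$-element subsets of the region and over questions outside the subset. For that average the bound $5/(n+1)$ is immediate from (3.4). The argument above applies with $4/M$ replaced by the smaller number $3/(M-1)$.

Finite architectures also suffice. All our inputs lie in the finite set $\iota(A^N)$, which can be chosen in terms of $n_0$, $K$ and $\varepsilon$ alone. Only finitely many coins matter on this set. To meet the requirement of [19] that every learning set be reproducible, add one lookup table for each function on it, and repeat every assignment of the coins sufficiently often. Under the counting measure the bound $9/2$ in (3.4) then changes by less than $1/2$.

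### 3.6 A single parent function

The parent function in theorem 1 depends on $n_0$. Some such dependence is unavoidable. For a fixed distribution on a countable set, any generalizer that reproduces its learning set has error tending to zero.

What can happen for a single parent function is that this convergence is arbitrarily slow. Appendix B nests a sequence of the functions of theorem 1 inside one another, and so obtains the following.

**Theorem 2.** *For every razor of finite width, and every sequence $\rho(n)\to0$, there are an 8-convergent parent function and a distribution on its region with the following properties. Random guessing has error at most $8/(n+1)$ for every $n$. The razor has error at least $\rho(n)$ for infinitely many $n$.*

## 4. Other forms of the razor

This section examines several variations on the razor of section 1.4.

### 4.1 Penalized and randomized razors

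Two-part codes and regularized learners need not reproduce the learning set. Suppose that such a rule minimizes

$$S(\psi)+\lambda\cdot(\text{number of mistakes of }\psi\text{ on }\theta),$$

where $\lambda>0$, the minimum is attained, and ties are broken by a fixed order on $\Psi$.

Consider the pairs $(\psi,F)$, where $F$ is a finite set of inputs on which the output of $\psi$ is reversed. Order them by $S(\psi)+\lambda|F|$, then by $\psi$, and then by any fixed order on the sets $F$. The first pair that reproduces $\theta$ consists of the minimizer and its set of mistakes. Outside the learning set, the rule thus agrees with a razor of width 1. Section 3.5 counted only samples without repetitions and questions outside the learning set, so theorem 1 applies to the rule.

The proof also handles any finite list of razors at once. In each coloring, record the guesses of all of them. The same parent function then defeats every razor on the list, and hence any fixed random choice among them. This covers uniformly random tie-breaking when at most $K$ consistent hypotheses can be tied for simplest, since that is a mixture of $K!$ razors of width $K$.

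### 4.2 Keeping few examples

Parsimony can also be measured by how much of the data a generalizer retains. In this sense it does follow from $b$-convergence. The argument maximizes a potential less a charge for each retained example. A more elaborate use of that device appears in [20], where it is credited to Huang and Lu.

Let $\sigma$ be a finite subset of a $b$-convergent parent function. Choose $\eta\subseteq\sigma$ to minimize $p(\eta)(3/2)^{|\eta|}$, breaking ties by a fixed order on learning sets.

For each $e\in\eta$, comparison with $\eta-e$ gives $p(\eta)\le\frac23p(\eta-e)$. Hence $|\eta|/3\le C(\eta)\le b$.

For each $e\in\sigma-\eta$, comparison with $\eta\cup\{e\}$ gives $p(\eta\cup\{e\})\ge\frac23p(\eta)$. Hence the majority vote given $\eta$ gets $e$ right.

Finally, deleting examples outside $\eta$ leaves the minimizer unchanged. We have a stable compression scheme in the sense of [7]:

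**Theorem 3.** *Every finite subset of a $b$-convergent parent function contains at most $3b$ examples from which the majority vote reproduces the whole subset. The selection can be made so that it is unaffected by deleting unselected examples.*

So on the problem of theorem 1, fifteen well-chosen examples always summarize the data. A stable rule for choosing them exists, although no ordering of binary classifiers learns the problem.

### 4.3 What is not covered

It matters that the regions are unknown subsets of $X$. The $b$-convergent parent functions cannot realize all output patterns on more than $2b$ inputs, because the average of $C$ over all patterns on $d$ inputs is $d/2$. For functions defined everywhere, such a bound already implies that a razor succeeds [5].

The proof of (3.5) uses the fact that a hypothesis must pass directly from answering 0 to answering 1. It does not apply to hypotheses that may abstain, or to razors that require the data to be fitted with a margin. Nor does it apply to orderings that depend on the question. We do not know whether $b$-convergence always yields a successful ordering of abstaining hypotheses.

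The use of Ramsey theory makes the inputs extremely long. We make no claim that their length, or the constant $1/4$, is optimal.

## 5. Conclusions

The program of [19] was to reduce several principles of inductive inference to a single one. On the problem studied here, random guessing, majority voting and compression of the data all succeed, and all three successes follow from one bound on cross-validation error. Choosing the simplest consistent binary classifier fails, whatever fixed meaning is given to "simplest."

It was proposed in [19] that a simplicity measure should depend on more than the hypothesis alone. Theorem 1 shows that, for binary classifiers on unknown regions, some such dependence is necessary if the convergence of the razor is to follow from convergent guessing. A prior can generalize at the optimal rate in a way that no fixed ordering of those classifiers reproduces.

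## Appendix A.

This appendix proves (2.1). Encoding finite structures by parameter words is a standard method in Ramsey theory [17]. What must be checked is that our encoding is compatible with induced plans.

The *reduced form* of a matrix is obtained by deleting all constant columns and all but the first occurrence of each other column.

**(A.1)** Let $S$ be a nonempty set of rows of a plan $B$. The matrix of $B$, restricted to $S$, has the same reduced form as the matrix of $B|S$.

**Proof.** Consider a list $G_s$. A description for $\Pi_s$ projects to a description for the restriction of $\Pi_s$ to $S$. The projection forgets the deviations of rows outside $S$ and the kernels of blocks that miss $S$. The restricted column depends only on this projection.

Every description for the restricted partition is a projection. Its lexicographically first preimage is obtained by setting all forgotten entries to $\emptyset$, which preserves disjointness of the deviations. These first preimages occur in the same order as the descriptions they project to.

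So the restriction of $G_s$ has the same columns, in the same order of first occurrence, as the list built from the restricted partition. At a level retained in $B|S$, the same argument applies to $F_s$.

If level $s$ is not retained, then $\Pi_s$ and $\Pi_{s-1}$ have the same restriction to $S$. Every restricted column of $F_s$ or $G_s$ is nearly constant on the blocks of that restriction. It has therefore already occurred in the restriction of $G_{s-1}$. Such a level adds nothing to the reduced form. ∎

An *$m$-parameter word* over $A$ is a word in the letters of $A$ and the variables $\xi_1,\dots,\xi_m$, in which every variable occurs and the first occurrences are in that order. If $W$ is such a word and $U$ is a word of length $m$, let $W(U)$ be the result of substituting the $i$th entry of $U$ for $\xi_i$.

The Graham–Rothschild theorem [11] states the following. Given a finite alphabet, integers $0\le l\le m$, and a number of colors, there is an $N$ with this property: for every coloring of the $l$-parameter words of length $N$, there is an $m$-parameter word $W$ of length $N$ such that $W(U)$ has the same color for all $l$-parameter words $U$ of length $m$. By repeated application, one word $W$ can be made to serve for all $l\le m$ simultaneously.

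Choose $m$ at least as large as the number of columns in the matrix of any plan with at most $k_1$ rows. There are finitely many such plans. Pad each of their matrices to $m$ columns with constant columns.

For $l\le m$, color an $l$-parameter word $U'$ of length $N$ by the following table. An entry is specified by a reduced matrix $R$ with $l$ columns and at most $k_0$ rows, all distinct, together with a choice of question row and outputs for the other rows. Replace each row $w$ of $R$ by the input $\iota(U'(w))$, and record the generalizer's guess. The number of possible tables does not depend on $N$. Take $N$ and $W$ from the Graham–Rothschild theorem.

Replace each row $w$ of each padded matrix by $W(w)$. This gives an expansion of the matrix.

Now let $S$ be a set of at most $k_0$ rows of a plan $B$. Let $R$ be the reduced form of those rows of the padded matrix, and let $l$ be its number of columns. Define a word $U$ of length $m$ as follows. Where the restricted column is constant, put its letter. Where it equals the $i$th column of $R$, put $\xi_i$.

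Then $U$ is an $l$-parameter word, and the rows in $S$ are obtained by substituting the rows of $R$ into $U$. Their expansions are obtained by substituting the rows of $R$ into $W(U)$. The guess is therefore an entry of the color of $W(U)$, and that color does not depend on $U$.

So the guess depends only on $R$, the position of the question and the outputs. By (A.1), $R$ is determined by $B|S$. ∎

## Appendix B.

This appendix proves theorem 2. We choose the numerical parameters first and the parent function afterward.

Put $n_1=1$. Given $n_k$, let $M_k$ be the number $M$ of theorem 1 for $n_0=n_k$ and $\varepsilon=1/20$. Put

$$\alpha_k=\frac{2^{-k}}{n_{k-1}}\quad(k\ge2),\qquad \alpha_1=1-\sum_{k\ge2}\alpha_k\ \ge\ \frac12.$$

The region will be a disjoint union of sets $V_k$ of size $M_k$. The distribution will spread mass $\alpha_k$ uniformly over $V_k$.

For $k\ge2$, choose $n_k>n_{k-1}$ so large that $\rho(n_k)\le\alpha_k/10$, and so that $n_k$ draws include every point of $V_1\cup\dots\cup V_{k-1}$ with probability at least $3/4$. These conditions can be met using only numbers already chosen and the bound $\alpha_1\ge1/2$.

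We construct parent functions $f_k$ with regions $V_k$, and nonempty events $E_k$, starting from $E_1=\Omega$. Suppose that $E_k$ and $f_1,\dots,f_{k-1}$ have been constructed. Shift the coin indices of each input $x$ past all coins used so far, call the result $x^+$, and put

$$\iota_k(x)=E_k\cap x^+.$$

This map is injective. Define a new razor as follows. Its hypotheses are those of the given razor that reproduce $f_1\cup\dots\cup f_{k-1}$, in the same order, with their functions composed with $\iota_k$. On a learning set $\theta$ it chooses

$$\psi\big(f_1\cup\dots\cup f_{k-1}\cup\iota_k(\theta)\big).$$

It has the same width as the given razor. Apply theorem 1 to it, with $n_0=n_k$ and $\varepsilon=1/20$. Let $f_k$ be the image under $\iota_k$ of the resulting parent function.

Next choose a nonempty event $N_k$ on unused coins, with probability $\tau_k\le2^{-k-2}/M_{k+1}$. Put

$$E_{k+1}=E_k\cap[f_k]\cap N_k.$$

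This event is nonempty. Every input in the range of a later $\iota_i$ is contained in $N_k$. No input of $V_k$ is contained in $N_k$, because it is nonempty and independent of $N_k$. So the regions are disjoint, and the unions above are indeed learning sets. Let $f=\bigcup_k f_k$.

*The razor converges slowly.* Let $k\ge2$, and make $n_k$ draws. The probability that some draw falls in a $V_i$ with $i>k$ is at most

$$n_k\sum_{i>k}\alpha_i\le2^{-k}\le\frac14.$$

So with probability at least $1/2$, the draws include all of the earlier regions and none of the later ones. Condition on the draws outside $V_k$. The remaining draws are independent and uniform on $V_k$, and there are at most $n_k$ of them. On a question from $V_k$ the razor then errs with probability at least $1/5$. Its error is at least $\alpha_k/10\ge\rho(n_k)$.

*The parent function is 8-convergent.* Let $\sigma\subseteq f$ be finite. Then $[\sigma]$ contains $E_i$ for all large $i$, so $p(\sigma)>0$. Let $V_k$ be the last region in which $\sigma$ has an output 1, taking $k=1$ if there is none.

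If $\sigma$ has exactly one output 1 in $V_k$, set that example aside. Its term in $C(\sigma)$ is at most 1. Let $e$ be any other example of $\sigma$, and put

$$\theta=\sigma-e,\qquad F=E_k\cap[\theta\cap f_k].$$

Either $k=1$ or $\theta$ has an output 1 in $V_k$, so $[\theta]\subseteq F$. Every point of $E_k$ reproduces the earlier functions. Every point outside $N_k$ gives output 0 on all later regions. Hence

$$F\setminus N_k\subseteq[\theta]\subseteq F.$$

Since $N_k$ is independent of $F$, it follows that $p(\theta)\ge\frac56P(F)$. The term of $e$ in $C(\sigma)$ is thus at most $6/5$ times the probability, given $F$, that $e$ is not reproduced.

For $e$ in an earlier region this probability is zero. For $e$ in $V_k$ it is a cross-validation term of the parent function supplied by theorem 1, so these probabilities sum to at most 5. For $e$ in a later region $V_i$ it is at most $\tau_{i-1}$, because the output of $e$ is 0 and its input lies in $N_{i-1}$, which is independent of $F$. Therefore

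$$C(\sigma)\le1+\frac65\Big(5+\sum_{i\ge2}M_i\tau_{i-1}\Big)\le1+\frac65\cdot\frac{21}{4}<8.$$

By (1.1), random guessing has error at most $8/(n+1)$ for every $n$. ∎
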